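# Learning Sinkhorn Distances with an Unknown Ground Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) compares label distributions through a ground metric, which often has to be learned. The usual methods for fitting it to pairs of histograms are local searches. In this paper, we show that entropic regularization makes the associated prediction problem tractable.

Let the costs lie in $[0,1]$, let $\lambda\ge1$ be the Sinkhorn coefficient, and let every histogram on the $L$ labels satisfy $L\|r\|_2^2\le B$, which always holds with $B=L$. Given i.i.d. pairs with arbitrary dissimilarity scores, a kernel method comes within $\varepsilon$ of the best Sinkhorn distance, in expected absolute error, in time $L\cdot(2B)^{O(e^\lambda\log(1/\varepsilon))}$. This is polynomial for fixed $\lambda$ and $B$. Without regularization, a polynomial-time learner would factor Blum integers, even for $B=5$ and noise-free scores. Statistical query learners obey a lower bound with an exponent of the same order when $\lambda\ge5$, $\varepsilon\le e^{-4\lambda}$, $B\ge8$ and $L$ is large. Our method returns a function rather than a cost matrix, and for unrestricted histograms returning a near-optimal matrix is NP-hard.

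The main tool is an approximation theorem: every such Sinkhorn distance is uniformly $\varepsilon$-close to a polynomial of degree $O(e^\lambda\log(1/\varepsilon))$, whatever the number of labels.

## Introduction

Label distribution learning (Geng 2016) describes an instance by a histogram over labels. OT is a natural way to compare two such histograms, because its ground metric records which labels are similar (Frogner et al. 2015). This metric is seldom known in advance. Cuturi and Avis (2014) proposed to learn it from similar and dissimilar pairs, and Zhao and Zhou (2018) proposed to learn it together with the predictor. Both objectives are non-convex, and neither algorithm is guaranteed to compete with the best metric.

Zhao and Zhou also raised a question about entropic regularization. Their risk bound deteriorates as $\lambda$ decreases, although the regularized distance often works better in practice, and they conjectured that regularization speeds up learning. Their conjecture concerns statistical rates for a given metric. We study its computational counterpart when the metric is unknown: can an efficient algorithm compete with the best ground metric, and how does the answer depend on $\lambda$?

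We use the supervised model, in which each pair of histograms comes with a score. Costs are normalized to $[0,1]$, and $B$ bounds $L\|r\|_2^2$. Our contributions are the following.

1) For $\lambda\ge1$, we approximate every Sinkhorn distance to error $\varepsilon$, on the whole product of simplices, by a polynomial of degree $O(e^\lambda\log(1/\varepsilon))$. For $\lambda\ge5$ and $\varepsilon\le e^{-4\lambda}$, this degree is already necessary for two labels, up to a constant factor.

2) We give a distribution-free learner that competes with all cost matrices at once. It uses $(2B)^{O(e^\lambda\log(1/\varepsilon))}$ examples, and for fixed $B$ its running time is linear in $L$. Its output need not be a Sinkhorn distance.

3) In the parameter ranges of Theorem 4, we prove lower bounds with an exponent of the same order. They are unconditional for statistical query learners, and hold for all algorithms on unrestricted histograms under a noisy XOR assumption. We also show that polynomial-time learning without regularization would break factoring, and that returning a matrix is NP-hard for unrestricted histograms.

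We first review related work and fix notation. We then describe the learner, prove the upper and lower bounds, and conclude.

## Related Work

**Ground Metric Learning.** Cuturi and Avis (2014) search for a local minimum of a difference of convex functions. Huang et al. (2016) run gradient descent on an objective built from Sinkhorn distances, and Zhao and Zhou (2018) alternate between the hypothesis and a kernel on the labels. Inverse OT has convex formulations (Dupuy and Galichon 2014; Peyré, Poon, and Tron 2026), but it observes the coupling, whereas we observe only two marginals and a score. We know of no earlier distribution-free guarantee with polynomial running time in our setting.

The passage from polynomial approximation to agnostic learning is due to Kalai et al. (2008) and, with kernels, to Shalev-Shwartz, Shamir, and Sridharan (2011). Lower bounds through parities are also standard (Blum et al. 1994; Daniely 2016). What we add is the approximation theory of the Sinkhorn distance that these methods require.

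**Entropic OT.** Rigollet and Stromme (2025) prove, for bounded quadratic costs, that the plug-in estimate of the regularized value from $n$ draws has dimension-free bias $O_\lambda(1/n)$. Its expectation is therefore an approximating polynomial of degree $O_\lambda(1/\varepsilon)$. This leads to a running time exponential in $1/\varepsilon$, and polynomial time calls for logarithmic degree.

We obtain it from the Dyson equation of random matrices with a variance profile (Ajanki, Erdős, and Krüger 2019). Its connection with matrix scaling is known (Cook et al. 2018). Formula (6) below is a form of the determinant identity of Mai and Speicher (2024), and we include a proof. Equation (7) is the subordination relation studied by Biane (1997). The averaging of partial sums in Lemma 3 is a spectral filter of the kind surveyed by Tadmor (2007).

## Preliminary

### Notations

Let $\Sigma_L$ be the probability simplex in $\mathbb R^L$, and let $U(r,c)$ be the set of nonnegative matrices with marginals $r,c\in\Sigma_L$. Cost matrices range over $\mathcal M=[0,1]^{L\times L}$. A *cut metric* has the form $M_{ab}=\mathbf 1[s_a\ne s_b]$ with $s\in\{\pm1\}^L$. It is both a pseudo-metric and a squared Euclidean distance. Logarithms are natural.

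We write $z=(r,c)\in\mathbb R^{2L}$. A polynomial has *degree at most $k$ and weight at most $W$* if it can be written as $\sum_{j=0}^k\langle A_j,z^{\otimes j}\rangle$ with $\sum_j\|A_j\|_\infty\le W$. Here $\|A_j\|_\infty$ is the largest absolute entry of the tensor $A_j$.

### Optimal Transport Distance

**Definition 1.** *(Sinkhorn Distance (Cuturi 2013)) For $\lambda>0$, let*

$$\Phi_\lambda(r,c)=\min_{P\in U(r,c)}\ \lambda\langle P,M\rangle+\mathrm{KL}(P\,\|\,rc^{\mathrm T}),\tag{1}$$

*and let $P^\lambda$ be the minimizer. The Sinkhorn distance is $d_M^\lambda(r,c)=\langle P^\lambda,M\rangle$. The OT distance is $d_M^\infty(r,c)=\min_{P\in U(r,c)}\langle P,M\rangle$.*

On $U(r,c)$, the KL term differs from the negative entropy of $P$ by a constant. Hence $d^\lambda_M$ is exactly the loss analyzed by Zhao and Zhou (2018).

Let $K=e^{-\lambda M}$ entrywise, and let $a$ and $b$ range over the supports of $r$ and $c$. We use two standard facts (Peyré and Cuturi 2019, Chapter 4). First, $P^\lambda$ is the unique element of $U(r,c)$ of the form $r_au_aK_{ab}v_bc_b$ with $u,v>0$. Second,

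$$1-\Phi_\lambda=\inf_{u,v>0}\Big\{\sum_{a,b}r_au_aK_{ab}v_bc_b-\sum_ar_a\log u_a-\sum_bc_b\log v_b\Big\}.\tag{2}$$

### The Dyson Equation

**Theorem 1.** *(Ajanki, Erdős, and Krüger 2019, Theorem 2.1) Let $S\in[0,1]^{L\times L}$ and $r,c\in\Sigma_L$. For every $\eta\in\mathbb C$ with $\operatorname{Re}\eta>0$, the system*

$$\frac1{u_a}=\eta+\sum_bS_{ab}c_bv_b,\qquad \frac1{v_b}=\eta+\sum_aS_{ab}r_au_a\tag{3}$$

*has exactly one solution whose coordinates have positive real parts. Each coordinate equals $\int(\eta+ix)^{-1}d\nu(x)$ for a symmetric probability measure $\nu$ on $[-2,2]$, which depends on the coordinate but not on $\eta$.*

This is the cited result on the disjoint union of the two supports, with weights $(r/2,c/2)$, spectral parameter $i\eta$ and solution $i(u,v)$.

## The Proposed Approach

### Problem Statements

Examples $(r,c,y)\in\Sigma_L\times\Sigma_L\times[0,1]$ are drawn independently from an unknown distribution. For instance, $r$ is a predicted label distribution, $c$ is the true one, and $y$ rates how bad the prediction is. We call the distribution *$B$-spread* if $L\|r\|_2^2\le B$ and $L\|c\|_2^2\le B$ almost surely. This holds if all entries are at most $B/L$, and every distribution is $L$-spread. The risk of a function $f$ is

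$$R(f)=\mathbb E\,|f(r,c)-y|.$$

**Definition 2.** *(Learner) A $(\lambda,B,\varepsilon)$-learner returns a function $\hat f$ with values in $[0,1]$ such that, for every $B$-spread distribution,*

$$\mathbb E\,R(\hat f)\le\inf_{M\in\mathcal M}R(d_M^\lambda)+\varepsilon .$$

*Its running time includes one evaluation of $\hat f$. It is proper if it returns a matrix $\hat M\in\mathcal M$ and uses $\hat f=d^\lambda_{\hat M}$.*

**Remark 1.** Nothing is assumed about how $y$ is generated. For $y\in\{0,1\}$, the risk is a constant plus the contribution of the distances of similar pairs, minus that of dissimilar pairs. This is the criterion of Cuturi and Avis (2014) without their restriction to nearest neighbors. The metric step of Zhao and Zhou (2018) has only similar pairs and adds a regularizer. We do not analyze their joint objective.

### The Formulation

We avoid optimizing over $M$ by embedding all Sinkhorn distances, approximately, in one linear class. For a degree $k$, define

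$$\phi(z)=\bigoplus_{j=0}^k\big(\sqrt{2L}\,z\big)^{\otimes j},\qquad Q(z,z')=\langle\phi(z),\phi(z')\rangle=\sum_{j=0}^k\big(2L\langle z,z'\rangle\big)^j .$$

The risk of $\langle w,\phi(\cdot)\rangle$ is convex in $w$.

### Optimization

We minimize this risk by stochastic gradient descent in kernel form, so that $\phi$ is never computed.

**Algorithm 1** Learning the Distance

**Input:** $\lambda$, $B$, $\varepsilon$, and examples $(z_t,y_t)$.

1. Set $k=\lceil1000e^\lambda\log(2/\varepsilon)\rceil$, $m=\lceil8(196B)^k/\varepsilon^2\rceil$, $\alpha=7^k/\sqrt{2(4B)^km}$ and $f_1=0$.
2. For $t=1,\dots,m$, set $f_{t+1}=f_t-\alpha\operatorname{sign}(f_t(z_t)-y_t)\,Q(z_t,\cdot)$.

**Output:** $\frac1m\sum_{t=1}^mf_t$, clipped to $[0,1]$.

## Theoretical Results

The approximation theorem is proved in three steps. We write $\Phi_\lambda$ as a logarithmic integral against a measure on $[-2,2]$ whose moments are polynomials in $(r,c)$. We then show that the transform of this measure continues analytically past the singularity of the logarithm. Finally, we recover the integral from few moments.

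### A Spectral Representation

For the solution of (3), let

$$g_S(\eta)=\sum_ar_au_a=\int\frac{d\mu_S(x)}{\eta+ix}=\int\frac{\eta\,d\mu_S(x)}{\eta^2+x^2},$$

where $\mu_S$ is the corresponding mixture of the measures in Theorem 1. Multiplying the two equations in (3) by $r_au_a$ and $c_bv_b$, respectively, and summing gives

$$\sum_bc_bv_b=g_S(\eta),\qquad\sum_{a,b}r_au_aS_{ab}v_bc_b=1-\eta\, g_S(\eta).\tag{4}$$

Given a rooted plane tree, label its vertices independently, drawing from $r$ at even depth and from $c$ at odd depth. Take the expected product of $S_{ab}$ over the edges, where $a$ labels the even endpoint and $b$ the odd one. Let $t_j(r,c)$ be the sum of these expectations over all trees with $j$ edges. There are at most $4^j$ such trees, so $t_j$ has degree at most $j+1$ and weight at most $4^j$.

**Lemma 1.** *The function $g_S$ is nonincreasing on $(0,\infty)$, and*

$$\int x^{2j}\,d\mu_S(x)=t_j(r,c).\tag{5}$$

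*For $K=e^{-\lambda M}$,*

$$1+\Phi_\lambda(r,c)=-\lim_{\eta\downarrow0}\int\log(x^2+\eta^2)\,d\mu_K(x).\tag{6}$$

*Proof.* For large $\eta$, (3) gives

$$\eta u_a=\sum_{n\ge0}\Big(-\eta^{-2}\sum_bS_{ab}c_b\,\eta v_b\Big)^n,$$

and likewise for $\eta v_b$. This is the recursion for a plane tree whose root has $n$ ordered children. By induction on $j$, the coefficient of $(-\eta^{-2})^j$ in $\eta u_a$ is the sum over trees with $j$ edges and root label $a$. Averaging over $a$ and comparing with $\eta g_S=\int(1+x^2\eta^{-2})^{-1}d\mu_S$ proves (5).

For $\eta\ge0$, let $V(\eta)$ be the infimum over $u,v>0$ of

$$\sum_{a,b}r_au_aS_{ab}v_bc_b+\sum_ar_a(\eta u_a-\log u_a)+\sum_bc_b(\eta v_b-\log v_b).$$

This expression is convex in $(\log u,\log v)$, and its stationarity conditions are (3). For $\eta>0$ the infimum is therefore attained at the solution of (3), which is real and positive. Differentiating along that solution and using (4) gives $V'=2g_S$. As an infimum of affine functions of $\eta$, the function $V$ is concave. Hence $g_S$ is nonincreasing.

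As $\eta\to\infty$, we have $\eta u_a,\eta v_b\to1$, so $V(\eta)=2+2\log\eta+o(1)$. Integrating $V'=2g_S$ yields $V(\eta)=2+\int\log(x^2+\eta^2)\,d\mu_S$. Exchanging two infima shows that $V(\eta)\downarrow V(0)$ as $\eta\downarrow0$. For $S=K$, (2) says that $V(0)=1-\Phi_\lambda$. □

### Polynomial Approximation

The next lemma is where regularization enters, through a positive lower bound on the entries of $K$.

**Lemma 2.** *Suppose that $0<\kappa\le K_{ab}\le1$ for all $a,b$. Then $G=g_K$ extends holomorphically to $\{\operatorname{Re}\eta>0\}\cup\{|\eta|<\kappa/10\}$, and $|G|\le\frac32\kappa^{-1/2}$ on this set.*

*Proof.* For $\operatorname{Re}\eta>0$, (3) and (4) give

$$\operatorname{Re}u_a=|u_a|^2\operatorname{Re}(1/u_a)\ge\kappa|u_a|^2\operatorname{Re}G.$$

Averaging over $a$ and using $\sum_ar_a|u_a|^2\ge|G|^2$, we get $|G|\le\kappa^{-1/2}$ on the half-plane.

Let $g=g_{K-\kappa}$, where $\kappa$ is subtracted from every entry. For real $\eta>0$, (4) shows that the solution for $K$ at $\eta$ also solves (3) for $K-\kappa$ at $\eta+\kappa G(\eta)$. By uniqueness,

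$$G(\eta)=g\big(\eta+\kappa G(\eta)\big).\tag{7}$$

The limit $G_0=G(0+)$ exists by monotonicity. Since $1-\eta G\le G^2$ by (4), we have $1\le G_0\le\kappa^{-1/2}$. Put $\xi_0=\kappa G_0\ge\kappa$. Letting $\eta\downarrow0$ in (7) gives $g(\xi_0)=G_0$, so we can expand

$$g(\xi_0(1+\zeta))=G_0\Big(1+\sum_{j\ge1}b_j\zeta^j\Big),\qquad|\zeta|<1.$$

The left side has positive real part, so Carathéodory's coefficient inequality gives $|b_j|\le2$. Moreover, $b_1\le0$ by Lemma 1.

With $\xi=\xi_0(1+\zeta)$, the equation $\xi-\kappa g(\xi)=\eta$ becomes

$$(1-b_1)\zeta-\sum_{j\ge2}b_j\zeta^j-\frac\eta{\xi_0}=0.\tag{8}$$

On $|\zeta|=1/5$, the first term has modulus at least $1/5$ and the sum has modulus at most $1/10$. By Rouché's theorem, for each complex $\eta$ with $|\eta|<\kappa/10$, equation (8) has exactly one root $\zeta(\eta)$ in $|\zeta|<1/5$. This root is simple, so it is holomorphic in $\eta$.

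For small $\eta>0$, the point $\xi=\eta+\kappa G(\eta)$ solves the equation by (7) and is close to $\xi_0$, so it corresponds to this root. Therefore $g(\xi_0(1+\zeta(\eta)))$ extends $G$. Its modulus is at most $G_0(1+2\sum_{j\ge1}5^{-j})=\frac32G_0$. □

**Lemma 3.** *Let $\lambda\ge1$, $0<\beta\le\lambda$ and $M\in\mathcal M$. For all integers $n\ge2$ and $k\ge133ne^\lambda$, there is a polynomial $p$ of degree at most $k$ and weight at most $6^k$ with $|\Phi_\beta-p|\le2^{-n}$ on $\Sigma_L\times\Sigma_L$.*

*Proof.* Put $K=e^{-\beta M}$, $\kappa=e^{-\lambda}$, $\rho=\kappa/11$ and $\ell=\lceil12/\rho\rceil$. With $T_j$ the Chebyshev polynomials, define

$$a_j=\int T_j(1-x^2/2)\,d\mu_K(x),\qquad s_N=\sum_{j=1}^N\frac{2a_j}j .$$

Let $N$ be a sum of $n$ independent uniform variables on $\{0,\dots,\ell-1\}$, and set $p=\mathbb E\,s_N-1$. The law of $N$ does not depend on $(r,c)$.

*Degree and weight.* Write $T_j(1-t/2)=\sum_i\tau_{ji}t^i$, so that $a_j=\sum_i\tau_{ji}t_i(r,c)$ by (5). All roots of $T_j(1-t/2)$ are positive, so its coefficients alternate in sign and $\sum_i|\tau_{ji}|4^i=T_j(3)\le6^j$. Since $N\le132ne^\lambda\le k-1$, the polynomial $p$ has degree at most $k$. Its weight is at most $1+2\sum_{j=1}^{k-1}6^j\le6^k$.

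*The generating function.* Fix $(r,c)$. As $|a_j|\le1$, the series

$$F(w)=\sum_{j\ge1}\frac{2a_j}je^{-jw}$$

is holomorphic for $\operatorname{Re}w>0$. For real $w>0$, the identity $\sum_{j\ge1}2q^j\cos(j\theta)/j=-\log(1-2q\cos\theta+q^2)$ gives

$$F(w)=w-\int\log\big(x^2+4\sinh^2(w/2)\big)\,d\mu_K(x).$$

Hence $F(0+)=1+\Phi_\beta$ by (6), and

$$F'(w)=1-2\cosh(w/2)\,G\big(2\sinh(w/2)\big).$$

The map $2\sinh(w/2)$ sends the half-strip $\{\operatorname{Re}w>0,\ |\operatorname{Im}w|<\pi\}$ into the right half-plane, and it sends the disk $\{|w|\le\rho\}$ into $\{|\eta|<\kappa/10\}$. The union of the half-strip and the disk is star-shaped about $0$. By Lemma 2, $F$ extends holomorphically to this union, and $|F'|\le5\kappa^{-1/2}$ on the part where $|\operatorname{Re}w|\le\rho$.

On that part,

$$|\sinh(w/2)|^2=\sinh^2(\operatorname{Re}w/2)+\sin^2(\operatorname{Im}w/2)\ge|w|^2/\pi^2,$$

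and so $|e^{\pm w}-1|\ge|w|/2$. It follows that

$$h(w)=\frac{F(0)-F(w)}{1-e^{-w}}$$

is holomorphic there, with $|h|\le10\kappa^{-1/2}$.

*The error.* For $\operatorname{Re}w>0$ we have $h(w)=\sum_{j\ge0}(F(0)-s_j)e^{-jw}$. Extracting coefficients on the line $\operatorname{Re}w=\sigma:=1/(2\ell)$ and averaging over $N$ gives

$$\Phi_\beta-p=\frac1{2\pi i}\int_{\sigma-i\pi}^{\sigma+i\pi}h(w)\left(\frac{e^{\ell w}-1}{\ell(e^w-1)}\right)^ndw .$$

Replace the part of the segment inside the disk $|w|\le\rho$ by the left arc of its boundary. On the new contour, $|w|\ge\rho$ and $|e^{\ell w}-1|\le3$. The $n$-th power thus has modulus at most

$$\big(6/(\ell|w|)\big)^n\le2^{-n}(\rho/|w|)^2.$$

The integral of $(\rho/|w|)^2$ is at most $2\pi\rho$ on the arc. On the straight parts $|\operatorname{Im}w|\ge\sqrt3\rho/2$, so they contribute at most $4\rho/\sqrt3$. The total is below $9\rho$. Since $\kappa\le1/e$,

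$$|\Phi_\beta-p|\le\frac{10\kappa^{-1/2}\cdot9\rho}{2\pi}\,2^{-n}\le2^{-n}.\qquad\square$$

**Theorem 2.** *Let $\lambda\ge1$, $0<\varepsilon\le1/2$ and $k=\lceil1000e^\lambda\log(1/\varepsilon)\rceil$. For every $L$ and every $M\in\mathcal M$, there is a polynomial $p$ of degree at most $k$ and weight at most $7^k$ such that*

$$\sup_{r,c\in\Sigma_L}|d_M^\lambda(r,c)-p(r,c)|\le\varepsilon .$$

*Proof.* Put $\beta=\lambda-\varepsilon$. By the product form of $P^\beta$, the objective (1) with coefficient $\beta$ equals $\Phi_\beta+\mathrm{KL}(P\|P^\beta)$ for every $P\in U(r,c)$. The same holds for $\lambda$. Evaluating each objective at the other minimizer gives

$$\Phi_\lambda-\Phi_\beta=\varepsilon d_M^\lambda+\mathrm{KL}(P^\lambda\|P^\beta)=\varepsilon d_M^\beta-\mathrm{KL}(P^\beta\|P^\lambda).$$

So $(\Phi_\lambda-\Phi_\beta)/\varepsilon$ lies between $d^\lambda_M$ and $d^\beta_M$. Pinsker's inequality gives

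$$\varepsilon(d_M^\beta-d_M^\lambda)\ge\|P^\beta-P^\lambda\|_1^2\ge4(d_M^\beta-d_M^\lambda)^2,$$

and hence the difference quotient is within $\varepsilon/4$ of $d_M^\lambda$.

Take $n=\lceil\log_2(4/\varepsilon^2)\rceil\le5\log_2(1/\varepsilon)$, so that $133ne^\lambda\le k$. Let $p_\lambda$ and $p_\beta$ be the polynomials of Lemma 3 for $\Phi_\lambda$ and $\Phi_\beta$. Then $p=(p_\lambda-p_\beta)/\varepsilon$ has error at most $\varepsilon/4+2^{1-n}/\varepsilon\le\varepsilon$, and its weight is at most $2\cdot6^k/\varepsilon\le7^k$. □

### The Risk Bound

**Theorem 3.** *For $\lambda\ge1$, $B\ge1$ and $0<\varepsilon\le1/2$, Algorithm 1 is a $(\lambda,B,\varepsilon)$-learner. It uses*

$$m=(2B)^{O(e^\lambda\log(1/\varepsilon))}$$

*examples and $O(m^2(L+k))$ arithmetic operations. The implied constants are absolute.*

*Proof.* Fix $M\in\mathcal M$. Let $p=\sum_j\langle A_j,z^{\otimes j}\rangle$ be given by Theorem 2 at accuracy $\varepsilon/2$. Then $p=\langle w,\phi(\cdot)\rangle$, where $w$ has components $A_j/(2L)^{j/2}$. The tensor $A_j$ has $(2L)^j$ entries, so $\|w\|_2\le7^k$. On $B$-spread data,

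$$\|\phi(z)\|_2^2\le\sum_{j=0}^k(4B)^j\le2(4B)^k.$$

The regret inequality of online gradient descent (Zinkevich 2003) gives

$$\frac1m\sum_{t=1}^m\big(|f_t(z_t)-y_t|-|p(z_t)-y_t|\big)\le\frac{49^k}{2\alpha m}+\alpha(4B)^k=\sqrt{\frac{2(196B)^k}m}\le\frac\varepsilon2 .$$

Take expectations, noting that $f_t$ is independent of $(z_t,y_t)$. Neither averaging nor clipping increases the risk, so $\mathbb E\,R(\hat f)\le R(p)+\varepsilon/2\le R(d^\lambda_M)+\varepsilon$. The algorithm makes $O(m^2)$ kernel evaluations, each costing $O(L+k)$. □

**Remark 2.** For fixed $\lambda$ and $B$, the sample size is polynomial in $1/\varepsilon$ and does not depend on $L$. For unrestricted histograms, the time is $L^{O(e^\lambda\log(1/\varepsilon))}$. The constants are not optimized, and we make no claim of practical speed.

### Lower Bounds on the Exponent

Throughout this part, we assume

$$\lambda\ge5,\qquad\Lambda:=\log(1/\varepsilon)\ge4\lambda .\tag{9}$$

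We now let $k$ be the largest integer with $k\equiv2\pmod4$ and $k\le e^\lambda\Lambda/20$. Then $k\ge e^\lambda\Lambda/40$.

For $x\in[-1,1]$, let $D(x)$ be the Sinkhorn distance between $(\frac{1+x}2,\frac{1-x}2)$ and $(\frac{1-x}2,\frac{1+x}2)$ on two labels at distance one.

**Lemma 4.** *Assume (9), and let $s_1,\dots,s_k$ be independent uniform signs. Then*

$$\gamma:=\mathbb E\Big[s_1\cdots s_k\,D\Big(\frac1k\sum_ts_t\Big)\Big]\ge8\varepsilon .$$

*Proof.* Let $\kappa=e^{-\lambda}$. The optimal plan has diagonal entries $(1-D)/2$ and off-diagonal entries $(D\pm x)/2$. Its product form gives $D^2-x^2=\kappa^2(1-D)^2$. With $a=\kappa/\sqrt{1-\kappa^2}$, the solution is

$$D(x)=\sqrt{1+a^2}\,\sqrt{x^2+a^2}-a^2 .$$

By Basset's integral (Watson 1944, §6.16), the second derivative of $\sqrt{x^2+a^2}$ has cosine transform

$$\int_0^\infty\frac{a^2\cos\omega x}{(x^2+a^2)^{3/2}}\,dx=J(a\omega),\qquad J(t):=t\int_0^\infty e^{-t\cosh u}\cosh u\,du .$$

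Here $J(t)/t$ is the modified Bessel function $K_1(t)$. Replacing the factor $\cosh u$ by $\sinh u$ shows that $J(t)\ge e^{-t}$. Fourier inversion and two integrations give

$$\sqrt{x^2+a^2}=a+\frac2\pi\int_0^\infty\frac{1-\cos\omega x}{\omega^2}\,J(a\omega)\,d\omega .$$

For $x=\frac1k\sum_ts_t$ we have $\mathbb E[s_1\cdots s_k\,e^{i\omega x}]=(i\sin(\omega/k))^k=-\sin^k(\omega/k)$. Therefore

$$\gamma\ge\frac2\pi\int_0^\infty\sin^k(\omega/k)\,\frac{e^{-a\omega}}{\omega^2}\,d\omega\ge\frac4{\pi^3}k^{-3/2}e^{-\pi ak/2},$$

where we kept only the interval $[\pi k/2-\sqrt k,\ \pi k/2]$, on which $\sin^k(\omega/k)\ge1/2$.

Now $\pi ak/2\le2\kappa k\le\Lambda/10$, and $k^{3/2}\le e^{3\Lambda/8}(\Lambda/20)^{3/2}\le e^{0.45\Lambda}$. Thus $\gamma\ge e^{-0.55\Lambda}/8$, which is at least $8\varepsilon$ because $\Lambda\ge20$. □

A *statistical query learner* (Kearns 1998) sees no examples. It adaptively chooses $q$ functions $\psi(r,c,y)\in[-1,1]$ and receives their expectations with arbitrary errors of at most $\tau$.

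For general algorithms we use the following form of the sparse noisy parity assumption (cf. Alekhnovich 2003; Daniely 2016).

**Assumption 1.** *(Noisy XOR) There is $\alpha_0>0$ such that the following holds for every sufficiently large fixed $k$. Each example contains independent uniform $i_1,\dots,i_k\in[n]$ and $\sigma_1,\dots,\sigma_k\in\{\pm1\}$, together with a sign $Y$. No randomized algorithm with time $O(n^{\alpha_0k})$ distinguishes the following two cases with constant advantage:*

- *$Y$ is an independent uniform sign;*
- *$Y=\prod_t\sigma_t\theta_{i_t}$, flipped independently with probability $1/4$, for one hidden uniform $\theta\in\{\pm1\}^n$.*

**Theorem 4.** *Assume (9).*

*(a) Already for $L=2$, some Sinkhorn distance has no uniform $\varepsilon$-approximation of degree below $e^\lambda\log(1/\varepsilon)/40$.*

*(b) If $B\ge8$ and $L\ge Be^\lambda\log(1/\varepsilon)$, every statistical query $(\lambda,B,\varepsilon)$-learner satisfies*

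$$q/\tau^2\ge B^{\,e^\lambda\log(1/\varepsilon)/320}.$$

*(c) Under Assumption 1, there are constants $c_0,C_0>0$ such that, for fixed $\lambda,\varepsilon$ with $e^\lambda\log(1/\varepsilon)\ge C_0$, no $(\lambda,L,\varepsilon)$-learner runs in time $O(L^{c_0e^\lambda\log(1/\varepsilon)})$.*

*Parts (b) and (c) hold even if the learner has to compete only with cut metrics.*

*Proof.* (a) A polynomial of degree below $k$ in $x=\frac1k\sum_ts_t$ is uncorrelated with $s_1\cdots s_k$. By Lemma 4, its uniform distance from $D$ is at least $8\varepsilon$.

*The construction for (b) and (c).* Suppose that $2kn\le L$. Choose $2kn$ disjoint blocks of $\lfloor L/(2kn)\rfloor$ labels, indexed by $(t,i,\sigma)\in[k]\times[n]\times\{\pm1\}$. Draw $(i_t,\sigma_t)$ independently and uniformly for $t\in[k]$. Let $r$ be uniform on the union of the blocks $(t,i_t,\sigma_t)$, and let $c$ be uniform on the union of the blocks $(t,i_t,-\sigma_t)$. These pairs are $4n$-spread.

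A key $\theta\in\{\pm1\}^{k\times n}$ defines a cut metric $M_\theta$, in which block $(t,i,\sigma)$ has sign $\sigma\theta_{ti}$ and unused labels have sign $+1$. Put $s_t=\sigma_t\theta_{ti_t}$ and $\chi_\theta=\prod_ts_t$. The two-label scalings lift to scalings that are constant on each side of the cut. Hence $d^\lambda_{M_\theta}(r,c)=D(\frac1k\sum_ts_t)$, and so $\mathbb E[\chi_\theta\, d^\lambda_{M_\theta}]=\gamma$.

We use scores $y=(1+Y)/2$, where $Y$ is a sign of mean zero. For every $f$ with values in $[0,1]$,

$$R(f)=\tfrac12-\mathbb E[fY].\tag{10}$$

(b) Let $n$ be the largest power of two not exceeding $B/4$. Then $n\ge\max(2,B/8)\ge B^{1/4}$ and $2kn\le L$. Restrict each row of $\theta$ to be a row of a fixed $n\times n$ Hadamard matrix. The resulting $Z=n^k$ functions $\chi_\theta$ are orthonormal. Take $Y=\chi_\theta$. By (10) and Lemma 4, the learner must achieve $\mathbb E[\hat f\chi_\theta]\ge7\varepsilon$ for every key.

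Write each query as $\psi_0(r,c)+Y\psi_1(r,c)$, where $|\psi_1|\le1$. The oracle answers $\mathbb E\psi_0$ whenever that answer is allowed. Fix the learner's randomness. If all answers are of this form, it makes a fixed sequence of queries and returns a fixed $f$.

By Bessel's inequality, these answers are allowed for all but $q/\tau^2$ keys, and the average of $|\mathbb E[f\chi_\theta]|$ over the keys is at most $Z^{-1/2}$. Averaging over keys and randomness gives

$$7\varepsilon\le\frac q{\tau^2Z}+Z^{-1/2}.$$

By (9), $Z^{1/2}\ge2^{k/2}\ge1/\varepsilon$. Therefore $q/\tau^2\ge\varepsilon Z\ge Z^{1/2}\ge B^{k/8}$.

(c) Take $L=2kn$ and let all rows of $\theta$ be equal. Each example in Assumption 1 is converted to a triple $(r,c,y)$ in time $O(L)$, without knowledge of $\theta$. In the first case, $\mathbb E[\hat fY]=0$ on a fresh example. In the second, $\mathbb E[\hat fY]\ge\gamma/2-\varepsilon\ge3\varepsilon$.

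Repeating the training and a single test $O(\varepsilon^{-2})$ times distinguishes the cases. A learner with time $O(L^{\alpha_0k-1})$ would thus contradict Assumption 1. We may take $c_0=\alpha_0/80$ and $C_0$ large enough. □

**Remark 3.** A polynomial of degree $j$ is the mean of a statistic of $j$ draws from each histogram. Conversely, the mean of any such statistic has degree at most $2j$. So, under (9), the smallest minibatch from which the Sinkhorn distance can be estimated with worst-case bias $\varepsilon$ has size $\Theta(e^\lambda\log(1/\varepsilon))$. This statement concerns bias only.

### The Roles of Regularization and Improper Learning

**Theorem 5.**

*(a) If an $(\infty,5,\varepsilon)$-learner runs in time $\mathrm{poly}(L,1/\varepsilon)$, then Blum integers can be factored in probabilistic polynomial time. This holds even if $y=d^\infty_M(r,c)$ exactly, for a matrix $M$ that is both a metric and a squared Euclidean distance.*

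*(b) For every $\lambda\in[1,\infty]$, no proper $(\lambda,L,10^{-3})$-learner runs in time $\mathrm{poly}(L)$ unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* (a) Kearns and Valiant (1994) show that Blum integers can be factored in probabilistic polynomial time if polynomial-size deterministic automata on $\{0,1\}^n$ are PAC learnable in polynomial time, with any efficiently evaluable hypothesis. Consider an automaton with states $[s]$, start state $1$ and transition function $\delta$, and let $n\ge2$.

The left labels are the triples $(t,j,\sigma)$ with $0\le t<n$, $j\in[s]$ and $\sigma\in\{0,1\}$. The right labels are the pairs $(t,j)$ with $1\le t<n$, together with one label $\bot$. Join $(t,j,\sigma)$ to

- $(t,j)$, if $t\ge1$;
- $(t+1,\delta(j,\sigma))$, if $t\le n-2$;
- $\bot$, if $t=n-1$ and $\delta(j,\sigma)$ is accepting.

Let $M$ equal $1-1/L$ on edges, $1$ on other distinct pairs, and $0$ on the diagonal. This is a metric. It is also the squared distance of the positive semidefinite Gram matrix $\frac12(I+A/L)$, where $A$ is the adjacency matrix.

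Let $c$ be uniform on the $N=s(n-1)+1$ right labels. For an input $x$, let $r$ be uniform on $(0,1,x_1)$ and all $(t,j,x_{t+1})$ with $t\ge1$. Since $L\le5N$, these pairs are $5$-spread.

Edges of the first kind give a matching of size $N-1$ between the two supports. A perfect matching must send $(0,1,x_1)$ forward, which displaces the left label of the next state, and so on along the run of the automaton. It therefore exists exactly when $x$ is accepted. By Birkhoff's theorem,

$$d^\infty_M(r,c)=1-\frac1L+\frac{\mathbf 1[x\text{ is rejected}]}{NL}.$$

Thus labeled strings can be converted to exact examples without knowing $\delta$. Thresholding $\hat f$ at the midpoint of the two values gives a classifier with expected error at most $2NL\varepsilon$. An inverse-polynomial $\varepsilon$ and Markov's inequality complete the reduction.

(b) Given a graph, take as labels its vertices and two new labels $0,1$. Let $e_a$ be the point mass at $a$. Draw a uniform edge $\{i,j\}$. With probability $1/2$, output

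$$(r,c,y)=\big(\tfrac12(e_i+e_j),\ \tfrac12(e_0+e_1),\ 0\big).$$

Otherwise output $(e_a,e_b,1)$ for uniform $a\in\{i,j\}$ and $b\in\{0,1\}$.

For $M\in\mathcal M$, put $x_i=M_{i0}-M_{i1}\in[-1,1]$ and $\Delta=(x_i-x_j)/4$. In the first example, the optimal plan mixes the two matchings with weights proportional to $e^{\mp\lambda\Delta}$. Its cost is the mean of the four entries minus $\Delta\tanh(\lambda\Delta)$, where this product means $|\Delta|$ if $\lambda=\infty$. Hence

$$R(d_M^\lambda)=\tfrac12-\tfrac12\mathbb E[\Delta\tanh(\lambda\Delta)].$$

A uniform threshold in $[-1,1]$ separates $x_i$ and $x_j$ with probability $2|\Delta|$. Let $\mathrm{cut}(M)$ be the largest fraction of edges cut by a threshold, and let $T=\tanh(\lambda/2)\ge0.46$. Since $|\Delta|\le1/2$,

$$R(d^\lambda_M)\ge\tfrac12-\tfrac T4\,\mathrm{cut}(M),$$

with equality for cut metrics that separate $0$ from $1$. The excess risk of $M$ is therefore at least $\frac T4(\mathrm{OPT}-\mathrm{cut}(M))$, where $\mathrm{OPT}\ge1/2$ is the maximum cut fraction.

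By Markov's inequality, a proper learner has excess risk at most $1/400$ with probability at least $0.6$. In that event,

$$\mathrm{cut}(\hat M)\ge\mathrm{OPT}-\tfrac1{46}\ge\tfrac{22}{23}\,\mathrm{OPT}.$$

Approximating the maximum cut within any constant factor above $16/17$ is NP-hard (Håstad 2001). □

## Conclusion

For spread histograms, entropic regularization turns prediction with an unknown ground metric from a problem as hard as factoring into one that is solvable in polynomial time for each fixed $\lambda$. The reason is that a Sinkhorn distance on any number of labels is close to a polynomial of degree $O(e^\lambda\log(1/\varepsilon))$. In the range (9), this degree is optimal, and the same quantity appears in our lower bounds for learning.

Two questions remain open. The first is whether the dependence on $e^\lambda$ is necessary at constant accuracy, which (9) does not cover. The second is which natural data distributions allow the cost matrix itself to be recovered efficiently, together with the label distribution predictor.

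## References

Ajanki, O.; Erdős, L.; and Krüger, T. 2019. Quadratic vector equations on complex upper half-plane. *Memoirs of the American Mathematical Society* 261(1261).

Alekhnovich, M. 2003. More on average case vs approximation complexity. In *FOCS*.

Biane, P. 1997. On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal* 46(3).

Blum, A.; Furst, M.; Jackson, J.; Kearns, M.; Mansour, Y.; and Rudich, S. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

Cook, N.; Hachem, W.; Najim, J.; and Renfrew, D. 2018. Non-Hermitian random matrices with a variance profile (I): Deterministic equivalents and limiting ESDs. *Electronic Journal of Probability* 23.

Cuturi, M. 2013. Sinkhorn distances: Lightspeed computation of optimal transport. In *NIPS*.

Cuturi, M., and Avis, D. 2014. Ground metric learning. *Journal of Machine Learning Research* 15.

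Daniely, A. 2016. Complexity theoretic limitations on learning halfspaces. In *STOC*.

Dupuy, A., and Galichon, A. 2014. Personality traits and the marriage market. *Journal of Political Economy* 122(6).

Frogner, C.; Zhang, C.; Mobahi, H.; Araya-Polo, M.; and Poggio, T. 2015. Learning with a Wasserstein loss. In *NIPS*.

Geng, X. 2016. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering* 28(7).

Håstad, J. 2001. Some optimal inapproximability results. *Journal of the ACM* 48(4).

Huang, G.; Guo, C.; Kusner, M.; Sun, Y.; Sha, F.; and Weinberger, K. 2016. Supervised word mover's distance. In *NIPS*.

Kalai, A.; Klivans, A.; Mansour, Y.; and Servedio, R. 2008. Agnostically learning halfspaces. *SIAM Journal on Computing* 37(6).

Kearns, M. 1998. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45(6).

Kearns, M., and Valiant, L. 1994. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM* 41(1).

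Mai, T., and Speicher, R. 2024. Fuglede–Kadison determinants of matrix-valued semicircular elements. arXiv preprint.

Peyré, G., and Cuturi, M. 2019. Computational optimal transport. *Foundations and Trends in Machine Learning* 11(5–6).

Peyré, G.; Poon, C.; and Tron, O. 2026. Second-order geometry of optimal transport: Cost identifiability and stability. arXiv:2604.22670.

Rigollet, P., and Stromme, A. J. 2025. On the sample complexity of entropic optimal transport. *Annals of Statistics* 53(1).

Shalev-Shwartz, S.; Shamir, O.; and Sridharan, K. 2011. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing* 40(6).

Tadmor, E. 2007. Filters, mollifiers and the computation of the Gibbs phenomenon. *Acta Numerica* 16.

Watson, G. N. 1944. *A Treatise on the Theory of Bessel Functions*, 2nd edition. Cambridge University Press.

Zhao, P., and Zhou, Z.-H. 2018. Label distribution learning by optimal transport. In *AAAI*.

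Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
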